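\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FO}{\ensuremath{\mathrm{FO}}}
\newcommand{\FOtwo}{\ensuremath{\mathrm{FO}^2}}
\newcommand{\Ctwo}{\ensuremath{\mathrm{C}^2}}
\newcommand{\ML}{\ensuremath{\mathcal{ML}}}
\newcommand{\GML}{\ensuremath{\mathcal{GML}}}
\newcommand{\GMLC}{\ensuremath{\mathcal{GMLC}}}
\newcommand{\MLE}{\ensuremath{\mathcal{ML}(\mathsf{E})}}
\newcommand{\ac}{\ensuremath{\mathsf{AC}}}
\newcommand{\acr}{\ensuremath{\mathsf{ACR}}}
\newcommand{\acn}{\ensuremath{\mathsf{AC{+}}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\relu}{\mathrm{ReLU}}
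\newcommand{\tow}{\mathrm{tow}}
\newcommand{\rnd}{\mathrm{round}}
\newcommand{\val}{\mathit{val}}
\newcommand{\ready}{\mathit{ready}}
\newcommand{\spent}{\mathit{spent}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\last}{\mathit{last}}

\title{The Size of Formulas Capturing Bounded Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) with bounded aggregation define the same node classifiers as modal and two-variable fragments of first-order logic. The known proof of this correspondence produces formulas of non-elementary size, and the size actually needed was left open. In this paper we give matching upper and lower bounds for all six logics in the correspondence. A tower of exponentials is necessary for arbitrary bounded aggregation, but for max and max-$k$-sum aggregation the size is only doubly exponential in the number of layers. For ReLU networks described by $n$ bits, the worst-case formula length is $2^{\Theta(n^2)}$ in the modal logics and $2^{\Theta(n)}$ in the two-variable logics. If subformulas may be shared, the size is $2^{\Theta(n)}$ in the former and polynomial in the latter.
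\end{abstract}

\section{Introduction}

A \emph{graph neural network} (GNN) classifies the nodes of a graph by repeatedly updating a vector stored at each node. In an \emph{aggregate-combine} (\ac) layer, the update depends on an aggregate of the vectors at the node's neighbours. Richer layers also aggregate over all nodes (\acr) or over non-neighbours (\acn). Since the numerical parameters of a GNN say little about the property it decides, it is useful to translate the network into an equivalent logical formula.

The study of such translations began with \citet{barcelo}, who showed that the first-order (\FO) classifiers computed by \ac{} GNNs are those of graded modal logic. Later work captured GNNs by logics with built-in arithmetic \citep{benedikt,nunn} and by Datalog programs \citep{maxsum,maxneg}. \citet{cfw} obtained exact characterisations within \FO{} for \emph{bounded} GNNs, whose aggregation functions count only up to a constant. They matched six families of bounded GNNs with four modal logics and with the two-variable logics \FOtwo{} and \Ctwo. Their theorem has since been extended to aggregation over templates \citep{luo} and, for \FO{} classifiers, to unbounded readouts \citep{funk}. Without boundedness, \acr{} GNNs express \FO{} classifiers outside \Ctwo{} \citep{hauke}. \citet{survey} survey the area.

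The correspondence guarantees that a formula exists, but the formula it supplies is enormous. It is a disjunction over the equivalence classes of a model comparison game, and the number of classes is a tower of exponentials whose height grows with the number of layers. \citet{cfw} ask for tight bounds on the size of formulas capturing GNNs. To our knowledge, such bounds have not been established for any of the six logics. The closest result we know concerns words: \citet{transformers} show that translating fixed-precision transformers into linear temporal logic costs one exponential.

\smallskip
\noindent\textbf{Contributions}
We answer this question by proving each of the six translations from GNNs to logic with an optimal size bound. Table~\ref{tab} gives the results. The \emph{DAG size} of a formula counts repeated subformulas once.

We first show that the tower cannot be avoided for arbitrary bounded aggregation. It disappears for max and max-$k$-sum aggregation: whatever the combination functions are, a doubly exponential formula suffices. ReLU networks with few neurons and large weights already need doubly exponential length.

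Our main results concern ReLU networks measured by their description size $n$. Modal formulas of length $2^{O(n^2)}$ suffice, and the quadratic exponent is necessary for a shortest-path network with three features per node. Two-variable formulas can do better. We construct formulas of length $2^{O(n)}$, which is optimal, and their DAG size is polynomial. Thus every such GNN can be rewritten in polynomial time as a non-recursive list of two-variable definitions, whereas modal definitions may have to be exponentially large.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{\ML, \GML, \MLE, \GMLC} & \multicolumn{2}{c}{\FOtwo, \Ctwo}\\
GNNs & length & DAG size & length & DAG size\\
\midrule
$k$-bounded, $k$ fixed & \multicolumn{4}{c}{$\tow(L+1,\,d\pm O(1))$ in all four columns}\\[2pt]
max-sum & \multicolumn{4}{c}{$2^{\Theta(d(kw+1)^L)}$ in all four columns}\\[2pt]
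ReLU, size $n$ & $2^{\Theta(n^2)}$ & $2^{\Theta(n)}$ & $2^{\Theta(n)}$ & $n^{\Theta(1)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case size of the smallest equivalent formula. Here $d$ is the input dimension, $L$ the number of layers, and $w$ the number of scalars aggregated per layer. The lower bounds assume that $d$ exceeds an absolute constant in the first row, and that $d\ge 2\lceil\log kw\rceil+4$ in the second.}
\label{tab}
\end{table}

All lower bounds use \ac{} networks on undirected graphs, so they apply to all three architectures. Full proofs are in the appendix.

\section{Graphs and Classifiers}\label{sec:prelim}

We use the setting of \citet{cfw}. Logarithms are binary, $\tow(0,x)=x$, and $\tow(h+1,x)=2^{\tow(h,x)}$.

\smallskip
\noindent\textbf{Graphs}
A graph of dimension $d\ge1$ is a finite simple undirected graph $(V,E)$ whose nodes have labels in $\{0,1\}^d$. A \emph{classifier} of dimension $d$ accepts or rejects each node of each such graph. Classifiers are \emph{equivalent} if they always agree.

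\smallskip
\noindent\textbf{GNN Classifiers}
A \emph{scope} $S$ assigns to a node $v$ one of three sets $S(v)$: its neighbours, all nodes, or its non-neighbours other than $v$. An \ac{} layer uses the first scope, an \acr{} layer the first two, and an \acn{} layer the first and third. Each node has a \emph{state}, a real vector that is initially its label. For each of its scopes $S$, a layer applies an \emph{aggregation function} to the multiset of states in $S(v)$. A \emph{combination function} maps the results and the old state of $v$ to the new state. A GNN consists of $L\ge1$ layers of one type and a \emph{classification function} applied to the final state.

A GNN is \emph{$k$-bounded} if lowering all multiplicities above $k$ to $k$ never changes the value of any of its aggregation functions. It is \emph{bounded} if this holds for some $k$, and \emph{set-based} if it holds for $k=1$. We write $\mathsf{sp}_\ell$ for the set of states that occur after layer $\ell$ on some graph.

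\smallskip
\noindent\textbf{Logic Classifiers}
Formulas of \GMLC{} are built from propositions $p_1,\dots,p_d$, which refer to the label bits, using $\neg$, $\wedge$, $\Diamond_j$ and $\exists_j$. Formula $\Diamond_j\varphi$ holds at $v$ if at least $j$ neighbours of $v$ satisfy $\varphi$, and $\exists_j\varphi$ holds if at least $j$ nodes do. Omitting $\exists_j$ gives \GML. Allowing only $j=1$ in \GMLC{} and \GML{} gives \MLE{} and \ML, respectively. Formulas of \Ctwo{} are built from label, edge and equality atoms in the variables $x,y$ using $\neg$, $\wedge$ and the counting quantifiers $\exists_j$. Allowing only $j=1$ gives \FOtwo. Other connectives are abbreviations.

\begin{theorem}[\citealp{cfw}]\label{thm:cfw}
Set-based \ac, \acr{} and \acn{} GNNs define exactly the classifiers of \ML, \MLE{} and \FOtwo, respectively. Bounded \ac, \acr{} and \acn{} GNNs define exactly those of \GML, \GMLC{} and \Ctwo, respectively.
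\end{theorem}

We call the logic that Theorem~\ref{thm:cfw} assigns to a GNN its \emph{matching logic}.

\smallskip
\noindent\textbf{Formula Size}
The \emph{length} $|\varphi|$ is the number of atoms and operators in $\varphi$, where an operator with index $j$ counts as the number of binary digits of $j$. The \emph{DAG size} is the same count when identical subformulas are stored once, so it is at most $|\varphi|$. The standard translation of modal formulas into two-variable formulas increases both measures by at most a constant factor.

\section{Max-Sum and ReLU GNN Classifiers}\label{sec:families}

We next define two subfamilies of bounded GNNs. Both use the max-$k$-sum aggregation of \citet{maxsum}, which for $k=1$ is max aggregation.

\begin{definition}
A \emph{channel} consists of a scope $S$ and a \emph{message function} from states to real numbers. Its value at $v$ is the sum of the $k$ largest messages of nodes in $S(v)$, counted with multiplicity, or the sum of all of them if $|S(v)|<k$. A \emph{max-sum GNN} with parameters $(d,L,k,w)$ is a GNN of dimension $d$ with $L$ layers, in each of which the aggregation functions together compute at most $w$ channels.
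\end{definition}

Such a GNN is $k$-bounded. Its message, combination and classification functions are arbitrary.

\begin{definition}
A \emph{ReLU GNN} is a max-sum GNN whose message and combination functions are feedforward networks. Each neuron computes a rational affine function of inputs and earlier neurons, optionally followed by $\relu(z)=\max(z,0)$. The GNN accepts if a designated coordinate of the final state is at least a rational threshold. Its \emph{size} is $d$, plus $k$ for each channel of each layer, plus the total number of bits in the numerators and denominators of its weights, biases and threshold.
\end{definition}

\begin{example}
A \emph{simple max GNN} has layers $\mathbf{x}\mapsto\relu(\mathbf{x}\mathbf{C}+\mathbf{y}\mathbf{A}+\mathbf{b})$ with rational entries, where $\mathbf{y}$ is the componentwise maximum of the neighbours' states. With a threshold classification function, it is a ReLU GNN with $k=1$. Truncated and leaky ReLU activations are also covered, as each is a linear combination of two ReLUs.
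\end{example}

We shall handle ReLU GNNs through a normal form. An \emph{integer circuit} is an acyclic circuit in which each gate assigns an integer to each node of a graph. Its input gates, of depth $0$, are the constants $0,1$ and the label bits. Its other gates have the form $f+f'$, $f-f'$, $\relu(f)$ or $\mathsf{top}^S_j(f)$. The last one assigns to $v$ the $j$th largest value of $f$ on $S(v)$, counted with multiplicity, or $0$ if $|S(v)|<j$. The circuit accepts a node if its output gate is non-negative there. In a circuit of depth at most $D$, all values lie in $[-2^D,2^D]$.

\begin{proposition}\label{prop:circuit}
Each ReLU GNN of size $n$ is equivalent to an integer circuit with $O(n^2)$ gates and depth $O(n)$. The circuit uses only scopes of the GNN and indices $j\le k$, and it can be computed in polynomial time.
\end{proposition}

\section{Overview and Technical Approach}\label{sec:overview}

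Section~\ref{sec:arbitrary} establishes the first two rows of Table~\ref{tab}. Sections~\ref{sec:modal} and~\ref{sec:two} establish the modal and two-variable halves of the third row. In each case we give a translation and then a lower bound.

Our translations follow the computation of the given network instead of enumerating game equivalence classes. When the network may contain arbitrary functions, a Shannon-style counting argument shows that they are optimal.

\begin{lemma}\label{lem:count}
Among any $2^m$ pairwise inequivalent classifiers of dimension $d\le m$, there is one for which every equivalent formula has DAG size $\Omega(m/\log m)$. This holds for \GMLC{} and for full \FO{} with counting quantifiers.
\end{lemma}

For explicit networks, we bound the number of pairs of similar nodes that a formula can separate, by induction on its syntax. This general strategy underlies the size lower bounds of \citet{adler}, \citet{grohe} and \citet{hella}. The following instance of it is used for both max-sum and ReLU GNNs.

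Let $G$ be a graph with distinct nodes $u_1,\dots,u_m$. The graph $G[K]$ consists of $K$ disjoint copies of $G$ and new nodes $c_1,\dots,c_m$ with all-zero labels, where $c_i$ is adjacent exactly to the copies of $u_1,\dots,u_i$. A classifier \emph{alternates on $m$ nodes} if there are such $G,u_1,\dots,u_m$ for which, for all large $K$, it accepts $c_i$ in $G[K]$ exactly when $i$ is odd.

\begin{lemma}\label{lem:alt}
If a classifier alternates on $m$ nodes, then each equivalent \GMLC{} formula has DAG size at least $m-1$, and each equivalent \Ctwo{} formula has length at least $(m-1)^{1/3}$.
\end{lemma}

\begin{proof}[Proof Sketch]
Along $c_1,\dots,c_m$, a formula $\Diamond_j\psi$ changes its truth value at most once. A formula $\exists_j y\,\psi(x,y)$ can change more often, because $\psi$ may consult properties of $x$. However, it adds at most two changes for each combination of these properties that occurs. This gives a recurrence whose solution is at most cubic in the length.
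\end{proof}

\section{GNNs with Arbitrary Combination Functions}\label{sec:arbitrary}

We start with the full families of Theorem~\ref{thm:cfw}, for which standard arguments show that a tower is needed.

\begin{theorem}\label{thm:tower}
Fix $k$. Each $k$-bounded GNN of dimension $d$ with $L$ layers has an equivalent formula of length at most $\tow(L+1,d+O(1))$ in its matching logic. For all sufficiently large $d$ and all $L$, some set-based \ac{} GNN with these parameters requires DAG size at least $\tow(L+1,d-2)$, even in \FO.
\end{theorem}

The tower arises because a single aggregate can encode the entire set of neighbouring states. In a max-sum GNN, at most $kw$ messages determine all the aggregates.

\begin{theorem}\label{thm:msup}
Each max-sum GNN with parameters $(d,L,k,w)$ has an equivalent formula of length $2^{O(d(kw+1)^L)}$ in its matching logic.
\end{theorem}

\begin{theorem}\label{thm:mslow}
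Let $r=kw$ and $d\ge2\lceil\log r\rceil+4$. The following hold:
\begin{enumerate}
\item some max-sum \ac{} GNN with parameters $(d,L,k,w)$ requires DAG size $2^{\Omega(d(r+1)^L)}$, even in \FO;
\item if $w\ge2$, some ReLU \ac{} GNN with these parameters, integer weights and $O(d+r)$ neurons per layer alternates on at least $2^{d(r+1)^{L-1}/2}$ nodes.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
In each layer, a node concatenates its own number with the numbers of $r$ neighbours. After $\ell$ layers, the root of a suitable tree holds at least $d/2$ freely chosen bits from each of $(r+1)^\ell$ nodes. Two control bits make each node send only once, so that messages travelling away from the root do no harm.
\end{proof}

\begin{corollary}
The first two rows of Table~\ref{tab} hold. Moreover, ReLU GNNs of constant dimension and width can require length doubly exponential in $L$ in each of the six logics.
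\end{corollary}

The weights used in Theorem~\ref{thm:mslow} have exponentially many bits. In the next two sections these bits count towards the size of the network.

\section{ReLU GNNs and Modal Logics}\label{sec:modal}

By Proposition~\ref{prop:circuit}, each quantity computed by a ReLU GNN takes only $2^{O(n)}$ values, so we can write one formula for each value. Similar enumerations are used by \citet{benedikt} and \citet{transformers}.

\begin{theorem}\label{thm:modup}
Each \ac{} or \acr{} ReLU GNN of size $n$ has an equivalent formula of length $2^{O(n^2)}$ and DAG size $2^{O(n)}$ in its matching logic.
\end{theorem}

We next show that neither bound can be improved, even if graded and global modalities are allowed for a network that needs neither.

\begin{theorem}\label{thm:modlow}
For each $b\ge3$ there are simple max GNNs $\mathcal{A}_b$ and $\mathcal{B}_b$ of size $O(b)$, with states of dimension $3$ and weights in $\{-1,0,1,2,4\}$, such that:
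\begin{enumerate}
\item $\mathcal{A}_b$ alternates on $2^{b-1}$ nodes;
\item each \GMLC{} formula equivalent to $\mathcal{B}_b$ has length at least $2^{(b-1)(b-2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Both networks use $b$ layers to read a cost for each node from an attached path. Then $\mathcal{A}_b$ compares two maxima, whereas $\mathcal{B}_b$ runs $b$ rounds of the Bellman--Ford algorithm. For $\mathcal{B}_b$ we build a graph containing one pair of nodes for each position in a tree of depth $b$ and branching degree $2^{b-2}$. We count the groups of sibling pairs in which a formula separates some pair.

The difficulty is that edges are undirected. A modality passes information both up and down the tree, so it might double this count. We arrange the neighbourhoods so that, for each group, the two directions exclude each other. Each occurrence of a proposition then accounts for at most one group, and $2^{(b-1)(b-2)}$ groups must be accounted for.
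\end{proof}

Together with Lemma~\ref{lem:alt}, these theorems give the following.

\begin{corollary}
For each of \ML, \GML, \MLE{} and \GMLC, the corresponding ReLU GNNs of size at most $n$ have worst-case formula length $2^{\Theta(n^2)}$ and worst-case DAG size $2^{\Theta(n)}$.
\end{corollary}

\section{ReLU GNNs and Two-Variable Fragments}\label{sec:two}

Finally, we turn to two-variable logics. Under a quantifier, a formula can now compare a number at $y$ with a number at $x$, so it can find a maximum by binary search. This gives a polynomial DAG. However, completing one search before starting the next makes the DAG quadratically deep, and its unfolding is then no shorter than in Theorem~\ref{thm:modup}.

We therefore overlap the computations of all gates. The idea comes from \emph{on-line arithmetic} in hardware design \citep{trivedi}, where numbers are written with redundant signed digits \citep{avizienis} and produced most significant digit first.

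\begin{theorem}\label{thm:twoup}
Each ReLU GNN of size $n$, in any of the three architectures, is equivalent to a \Ctwo{} formula of length $2^{O(n)}$ and DAG size $O(n^3\log n)$. The DAG can be computed in polynomial time. If $k=1$, the formula is in \FOtwo.
\end{theorem}

\begin{proof}[Proof Sketch]
We write the value of each gate of the integer circuit in base $2$ with digits in $\{-3,\dots,3\}$. Digit $t$ of a gate is determined by digit $t-1$ of that gate, digit $t+2$ of its arguments, and a constant amount of carried information. For $\mathsf{top}^S_j$, the carried information is attached to pairs of nodes. It is the difference between the approximate argument at $y$ and the approximate result at $x$, truncated to a fixed interval. There are $O(n)$ levels of gates and $O(n)$ digits, and each level causes only a constant delay. The DAG thus has depth $O(n)$ and constant fan-in.
\end{proof}

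By Lemma~\ref{lem:alt}, the network $\mathcal{A}_b$ of Theorem~\ref{thm:modlow} requires \Ctwo{} formulas of length $2^{\Omega(b)}$. A network that tests whether all $d$ label bits are $1$ has size $O(d)$ and requires DAG size at least $d$. This completes Table~\ref{tab}.

\begin{corollary}
For each of \FOtwo{} and \Ctwo, the corresponding ReLU GNNs of size at most $n$ have worst-case formula length $2^{\Theta(n)}$ and worst-case DAG size $n^{\Theta(1)}$.
\end{corollary}

\section{Conclusion and Future Work}

We have determined the cost of translating bounded GNNs into each of their six matching logics, up to the constants hidden in Table~\ref{tab}. For ReLU networks, the logic that matches their expressive power need not be the best target for extraction. A simple max GNN always defines a modal property, yet a second variable can reduce the DAG size of its definition from exponential to polynomial. It remains open to find the best constants in the exponents and to obtain tight bounds in terms of $n$ for smooth activations such as the sigmoid.

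\begin{thebibliography}{99}\small
\bibitem[Adler and Immerman(2003)]{adler} Adler, M.; and Immerman, N. 2003. An $n!$ lower bound on formula size. \emph{ACM Trans. Comput. Log.} 4(3).
\bibitem[Avizienis(1961)]{avizienis} Avizienis, A. 1961. Signed-digit number representations for fast parallel arithmetic. \emph{IRE Trans. Electronic Computers} EC-10(3).
\bibitem[Barcel\'o et~al.(2020)]{barcelo} Barcel\'o, P.; Kostylev, E.~V.; Monet, M.; P\'erez, J.; Reutter, J.~L.; and Silva, J.~P. 2020. The logical expressiveness of graph neural networks. In \emph{ICLR}.
\bibitem[Benedikt et~al.(2024)]{benedikt} Benedikt, M.; Lu, C.; Motik, B.; and Tan, T. 2024. Decidability of graph neural networks via logical characterizations. In \emph{ICALP}.
\bibitem[Bergstr\"a\ss{}er et~al.(2025)]{transformers} Bergstr\"a\ss{}er, P.; Cotterell, R.; and Lin, A.~W. 2025. Transformers are inherently succinct. arXiv:2510.19315.
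\bibitem[Cuenca~Grau et~al.(2025)]{cfw} Cuenca Grau, B.; Feng, E.; and Wa\l\k{e}ga, P.~A. 2025. The correspondence between bounded graph neural networks and fragments of first-order logic. arXiv:2505.08021.
\bibitem[Funk and Kojelis(2026)]{funk} Funk, M.; and Kojelis, D. 2026. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870.
\bibitem[Grohe and Schweikardt(2005)]{grohe} Grohe, M.; and Schweikardt, N. 2005. The succinctness of first-order logic on linear orders. \emph{Log. Methods Comput. Sci.} 1(1).
\bibitem[Hauke and Wa\l\k{e}ga(2025)]{hauke} Hauke, S.~P.; and Wa\l\k{e}ga, P.~A. 2025. Aggregate-combine-readout GNNs are more expressive than logic $\mathrm{C}^2$. arXiv:2508.06091.
\bibitem[Hella and Vilander(2019)]{hella} Hella, L.; and Vilander, M. 2019. Formula size games for modal logic and $\mu$-calculus. \emph{J. Log. Comput.} 29(8).
\bibitem[Kuusisto and Lutz(2026)]{survey} Kuusisto, A.; and Lutz, C. 2026. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011.
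\bibitem[Luo and Virtema(2026)]{luo} Luo, H.; and Virtema, J. 2026. Unifying approach to uniform expressivity of graph neural networks. arXiv:2602.18409.
\bibitem[Nunn et~al.(2024)]{nunn} Nunn, P.; S\"alzer, M.; Schwarzentruber, F.; and Troquard, N. 2024. A logic for reasoning about aggregate-combine graph neural networks. In \emph{IJCAI}.
\bibitem[Tena~Cucala and Cuenca~Grau(2024)]{maxneg} Tena Cucala, D.; and Cuenca Grau, B. 2024. Bridging max graph neural networks and Datalog with negation. In \emph{KR}.
\bibitem[Tena~Cucala et~al.(2023)]{maxsum} Tena Cucala, D.; Cuenca Grau, B.; Motik, B.; and Kostylev, E.~V. 2023. On the correspondence between monotonic max-sum GNNs and Datalog. In \emph{KR}.
\bibitem[Trivedi and Ercegovac(1977)]{trivedi} Trivedi, K.~S.; and Ercegovac, M.~D. 1977. On-line algorithms for division and multiplication. \emph{IEEE Trans. Computers} C-26(7).
\end{thebibliography}

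\appendix
\section*{Technical Appendix}

For a scope $S$, we write $\langle S\rangle_j\varphi$ for the formula saying that at least $j$ nodes of $S(v)$ satisfy $\varphi$. In the modal logics it is $\Diamond_j\varphi$ or $\exists_j\varphi$. In the two-variable logics it is $\exists_jy\,(S(x,y)\wedge\varphi(y))$, where $S(x,y)$ is $E(x,y)$, $y=y$, or $\neg E(x,y)\wedge x\ne y$. Here $\varphi(y)$ is obtained from $\varphi(x)$ by swapping the variables.

\section*{Proof Details for Section~\ref{sec:families}}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
List the neurons and channels of all layers in order of evaluation as $g_1,\dots,g_m$, where $g_m$ is an extra neuron that subtracts the threshold from the designated coordinate. Let $n_i\ge1$ be the contribution of $g_i$ to the size, so that $\sum_in_i=O(n)$. For a neuron, let $q_i\le2^{n_i}$ be the product of the denominators of its weights and bias. For a channel, let $q_i=1$. Put $Q_i=q_1\cdots q_i$.

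We build the circuit in stages. After stage $i$ it has gates for $Q_i$ times each of the following $O(n)$ quantities: the constant $1$, the label bits, and $g_1,\dots,g_i$. The input gates form stage $0$.

Multiplication by a fixed integer with $\beta$ bits takes $O(\beta)$ gates, by doubling and adding. At stage $i$ we multiply each quantity of stage $i-1$ by $q_i$. If $g_i$ is a neuron, then $Q_ig_i$ is a linear combination of at most $n_i$ quantities of stage $i-1$, with integer coefficients of $O(n_i)$ bits, possibly followed by $\relu$. If $g_i$ is a channel with message $f$, then $Q_ig_i=\sum_{j=1}^k\mathsf{top}^S_j(Q_{i-1}f)$ and $n_i=k$. In both cases we use that $\relu$ and $\mathsf{top}^S_j$ commute with multiplication by a positive number.

Stage $i$ adds $O(n\,n_i)$ gates and depth $O(n_i)$. Summing over $i$ gives the bounds, and the output gate is $Q_mg_m$.
\end{proof}

\section*{Proof Details for Section~\ref{sec:overview}}

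\begin{proof}[Proof of Lemma~\ref{lem:count}]
A formula of DAG size $s\le m$ has at most $s$ distinct subformulas and at most $2s$ variables, and its indices have at most $s$ bits in total. After renaming variables, it can be written with $O(s\log m)$ bits. So there are $2^{O(s\log m)}$ inequivalent formulas of DAG size at most $s$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alt}]
Let $\varphi$ be an equivalent formula. We work in $G[K]$, with $K$ large enough for alternation and at least as large as every index in $\varphi$. Call a formula \emph{unary} if it has at most one free variable. A modal or unary formula \emph{changes at} $i<m$ if its truth values at $c_i$ and $c_{i+1}$ differ. Thus $\varphi$ changes at every $i$.

Suppose that $\varphi\in\GMLC$. For each $i$, take a minimal subformula that changes at $i$. It is not a proposition or of the form $\exists_j\psi$, as these have the same value at $c_1,\dots,c_m$. By minimality it is not a negation or a conjunction. Hence it has the form $\Diamond_j\psi$. The neighbourhoods of $c_1,\dots,c_m$ increase, so such a formula changes at most once. Therefore $\varphi$ has at least $m-1$ distinct subformulas.

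Now suppose that $\varphi\in\Ctwo$. For a subformula $\chi$ of $\varphi$, let $\beta(\chi)$ be the number of $i$ at which some unary subformula of $\chi$, possibly $\chi$ itself, changes. As $\beta(\varphi)=m-1$, it suffices to show $\beta(\chi)\le|\chi|^3$ by induction. For atoms, $\beta=0$. Also $\beta(\neg\chi)=\beta(\chi)$ and $\beta(\chi\wedge\chi')\le\beta(\chi)+\beta(\chi')$.

By symmetry between the variables, the remaining case is $\chi=\exists_jy\,\psi$. Every formula starting with a quantifier is unary. So $\psi$ is a Boolean combination of atoms containing both variables and of its maximal unary subformula occurrences $\gamma_1,\dots,\gamma_q$, which we list in order of non-increasing length. The \emph{profile} of $i$ is the tuple of truth values of $\gamma_1,\dots,\gamma_q$ at $c_i$. The tuple for $\gamma_2,\dots,\gamma_q$ changes at most $\sum_{t\ge2}\beta(\gamma_t)$ times, so at most $2\bigl(1+\sum_{t\ge2}\beta(\gamma_t)\bigr)$ profiles occur.

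Fix a profile $\pi$. In $\psi$, replace each $\gamma_t$ in which $y$ is not free by its value in $\pi$. Among the atoms outside the $\gamma_t$, make the equalities false. Let $P$ be the set of nodes $y$ satisfying the result when the edge atoms outside the $\gamma_t$ are made true, and $Q$ the set when they are made false. Both sets are invariant under permuting the copies of $G$. If $i$ has profile $\pi$, then the number of $y$ satisfying $\psi(c_i,y)$ is
\[
K\cdot|\{s\le i: u_s\in P\}|+K\cdot|\{s>i:u_s\in Q\}|+\kappa .
\]
Here $\kappa$ is the number of nodes of $Q$ that are not copies of any $u_s$, minus $1$ if $c_i\in Q$, plus $1$ if $\psi(c_i,c_i)$ holds. So $\kappa\ge0$, and $\kappa$ depends only on $\pi$.

Since $K\ge j$, formula $\chi$ holds at $c_i$ iff $\kappa\ge j$ or one of the two displayed sets is non-empty. The first set grows with $i$ and the second shrinks, so this condition changes at most twice as $i$ runs from $1$ to $m$. If $\chi$ changes at $i$ and no $\gamma_t$ does, then $i$ and $i+1$ have the same profile. There are thus at most two such $i$ for each profile.

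If $q=0$, this gives $\beta(\chi)\le2\le|\chi|^3$. Otherwise it gives
\[
\beta(\chi)\le\beta(\gamma_1)+5\sum_{t\ge2}\beta(\gamma_t)+4 .
\]
Let $a=|\gamma_1|$ and $e=\sum_{t\ge2}|\gamma_t|$. For $t\ge2$ we have $|\gamma_t|\le\min(a,e)$, so $\sum_{t\ge2}|\gamma_t|^3\le\min(a^2e,ae^2)$. By the inductive hypothesis,
\[
\beta(\chi)\le a^3+3a^2e+3ae^2+4\le(a+e)^3+4\le(a+e+1)^3\le|\chi|^3.\qedhere
\]
\end{proof}

\section*{Proof Details for Section~\ref{sec:arbitrary}}

Both upper bounds use the following lemma. Fix a $k$-bounded GNN $\N$ with $L$ layers, and let $s_\ell=|\mathsf{sp}_\ell|$. An \emph{$\ell$-test} is a statement ``at least $j$ nodes of $S(v)$ have a state in $X$ after layer $\ell$'' or its negation, where $1\le j\le k$, $X\subseteq\mathsf{sp}_\ell$, and $S$ is a scope of $\N$. An \emph{$\ell$-case} is a conjunction of $\ell$-tests and one statement fixing the state of $v$ after layer $\ell$.

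\begin{lemma}\label{lem:cases}
Suppose that for each $\ell<L$ there is a set of at most $P_\ell$ $\ell$-cases, each with at most $q_\ell\ge1$ tests. Suppose that every node of every graph satisfies one of them, and that each determines the state after layer $\ell+1$. Then $s_{\ell+1}\le P_\ell$, and $\N$ has an equivalent formula in its matching logic of length $2^{O(d)}\prod_{\ell<L}O(kq_\ell P_\ell)$.
\end{lemma}

\begin{proof}
The first claim is immediate. For each $X\subseteq\mathsf{sp}_\ell$ we define a formula $\varphi^\ell_X$ that holds at the nodes whose state after layer $\ell$ is in $X$. Let $T_\ell$ be the greatest length of these formulas.

For $\ell=0$ we use disjunctive normal form, so $T_0=2^{O(d)}$. An $\ell$-test is expressed by $\langle S\rangle_j\varphi^\ell_X$ or its negation, which has length $O(kT_\ell)$. We let $\varphi_X^{\ell+1}$ be the disjunction of the satisfiable $\ell$-cases that yield a state in $X$. Hence $T_{\ell+1}=O(kq_\ell P_\ell)T_\ell$. The required formula is $\varphi^L_X$, for $X$ the set of accepted states.
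\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
For the upper bound, let an $\ell$-case fix the state of $v$ and the multiplicity, capped at $k$, of each state in each of the at most two scopes. We can take $q_\ell=2ks_\ell$ and $P_\ell=s_\ell(k+1)^{2s_\ell}$, as in the spectrum bound of \citet{cfw}. For an integer $c\ge2$ depending only on $k$, both $P_\ell$ and the factor $O(kq_\ell P_\ell)$ are at most $2^{cs_\ell}$.

Put $\sigma_0=2^d$ and $\sigma_{\ell+1}=2^{c\sigma_\ell}\ge\sigma_\ell^2$. By induction $s_\ell\le\sigma_\ell$, so Lemma~\ref{lem:cases} gives length $2^{O(d)}\sigma_1\cdots\sigma_L=\sigma_L^{O(1)}$. From $2c\sigma_{\ell+1}\le2^{2c\sigma_\ell}$ we get $\sigma_L\le\tow(L,2c\,2^d)$. For $L\ge1$ and $x\ge0$ we have
\begin{equation}\label{eq:tow}
\tow(L+1,x)^2\le\tow(L+1,x+1),
\end{equation}
so the length is at most $\tow(L+1,d+O(1))$.

For the lower bound, let $x_0(v)$ be the label of $v$ read as a binary number. Let $x_{\ell+1}(v)=\sum2^{t-1}$, where $t$ ranges over the distinct non-zero values of $x_\ell$ at neighbours of $v$. This is Ackermann's coding of finite sets, and a set-based \ac{} GNN computes it.

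Consider rooted trees whose leaves all have the same depth and in which exactly the leaves have non-zero labels. There $x_\ell$ vanishes at nodes of height greater than $\ell$. So at a node of height $\ell+1$, the number $x_{\ell+1}$ encodes the set of values of $x_\ell$ at its children. By induction, $x_\ell$ can take each value in $\{1,\dots,m_\ell\}$ at a node of height $\ell$, where $m_0=2^d-1$ and $m_{\ell+1}=2^{m_\ell}-1$. For $d\ge2$, another induction gives $m_\ell>\tow(\ell+1,d-1)$.

Varying the classification function yields $2^{m_L}$ inequivalent GNNs. For large $d$, one of them requires DAG size at least $\sqrt{m_L}$ by Lemma~\ref{lem:count}. By~\eqref{eq:tow}, this is at least $\tow(L+1,d-2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:msup}]
Let $r=kw$. Let an $\ell$-case fix the state of $v$ and, for each channel and each $j\le k$, either the $j$th largest message or the fact that there are fewer than $j$ messages. The $j$th largest message is $t$ iff at least $j$ messages are at least $t$ and fewer than $j$ exceed $t$. A channel has at most $s_\ell$ possible messages, so we can take $q_\ell=2r$ and $P_\ell=s_\ell(s_\ell+1)^r$.

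Then $s_{\ell+1}+1\le P_\ell+1\le(s_\ell+1)^{r+1}$, and hence $P_\ell\le2^{(d+1)(r+1)^{\ell+1}}$. By Lemma~\ref{lem:cases}, the logarithm of the length is
\[
O\Bigl(d+L\log(r+1)+\sum_{\ell=1}^{L}(d+1)(r+1)^{\ell}\Bigr)=O\bigl(d(r+1)^L\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mslow}]
We split a label into a \emph{leaf bit}, an \emph{end bit} $e$, a code of $\lceil\log r\rceil$ bits for a \emph{slot} $(h,g)\in\{1,\dots,w\}\times\{0,\dots,k-1\}$, and a \emph{payload} consisting of the remaining $d'\ge d/2$ bits. Let $M_\ell=2^{d'(r+1)^\ell}$.

\smallskip\noindent\emph{The network.}
Each node keeps its label, a number $\val$, and bits $\ready$ and $\spent$. Initially, $\val$ is the payload and both bits equal the leaf bit. Consider layer $\ell+1$, and write $M=M_\ell$. A node with slot $(h,g)$ sends $\ready\cdot(\val\cdot M^g+eM^k)$ in channel $h$, and $0$ in the other channels. A node with an invalid slot code sends only zeros. From the channel values $y_1,\dots,y_w$, each node computes
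\[
t=\val+\sum_{h=1}^wM^{1+k(h-1)}y_h .
\]
It sets $\ready$ to $1$ if $\spent=0$ and $t\ge M^{r+1}$, and to $0$ otherwise. With this new value, it sets $\spent:=\max(\spent,\ready)$ and $\val:=t-\ready\cdot M^{r+1}$.

These layers have ReLU implementations. All quantities are non-negative integers. By the proof of Theorem~\ref{thm:msup} they take finitely many values, so they are bounded by some integer $U$. The product of such a quantity $z$ with a bit $a$ is $\relu(z-U(1-a))$. For an integer $\theta$, the indicator of $z\ge\theta$ is $\relu(z-\theta+1)-\relu(z-\theta)$. A conjunction of bits and negated bits, such as a slot test, takes one neuron. So $O(d+r)$ neurons with integer weights suffice for each layer.

\smallskip\noindent\emph{The trees.}
A node of \emph{order} $0$ has leaf bit $1$ and no children. A node of order $j\ge1$ has leaf bit $0$ and, for each $i<j$ and each slot, one child of order $i$ with that slot. Among its children, exactly the one of order $j-1$ with slot $(w,0)$ has $e=1$. Payloads are arbitrary, as are the slot and the end bit of the root.

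We claim that the following hold in such a tree after layer $\ell$:
\begin{itemize}
\item exactly the nodes of order $\ell$ are ready, and exactly those of order at most $\ell$ are spent;
\item at a node $u$ of order at least $\ell$ we have $\val<M_\ell$, and the $(r+1)^\ell$ digits of $\val$ in base $2^{d'}$ list, in a fixed order, the payloads of $u$ and of the subtrees at its children of order less than $\ell$.
\end{itemize}
This is clear for $\ell=0$. In layer $\ell+1$, nodes of order at most $\ell$ are spent and so do not become ready. Let $u$ have order $j>\ell$. Its parent, if any, has a larger order, so its ready neighbours are its $r$ children of order $\ell$. Each channel therefore carries at most $k$ non-zero messages, all positive, and returns their sum. Writing $\val_{h,g}$ for the number at the child with slot $(h,g)$, we get
\[
t=\val+\sum_{h,g}\val_{h,g}\,M^{1+k(h-1)+g}+
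\begin{cases}M^{r+1}&\text{if }j=\ell+1,\\0&\text{otherwise.}\end{cases}
\]
The exponents in the sum are $1,\dots,r$, each occurring once, and $M^{r+1}=M_{\ell+1}$. This proves the claim. In particular, by choosing payloads we can give a root of order $\ell$ any value in $\{0,\dots,M_\ell-1\}$ after layer $\ell$.

\smallskip\noindent\emph{Statement 1.}
Use $L$ such layers. Varying the classification function gives $2^{M_L}$ inequivalent GNNs, and Lemma~\ref{lem:count} applies.

\smallskip\noindent\emph{Statement 2.}
Use $L-1$ such layers. In the last layer, a node sends $\val+1$ in channel $1$ if $e=1$ and in channel $2$ if $e=0$, and it sends $0$ elsewhere. The GNN accepts iff $y_1-y_2\ge1$.

Let $m=M_{L-1}$. Let $G$ be a disjoint union of trees whose roots $u_1,\dots,u_m$ have order $L-1$, where $u_i$ has value $i-1$ after layer $L-1$ and end bit $i\bmod2$. In $G[K]$, the nodes $c_i$ send and receive only zeros in the first $L-1$ layers, so the trees behave as before. For $K\ge k$, the last layer gives $c_i$ the value $ki$ in the channel used by $u_i$, and $k(i-1)$ in the other of the two channels. Hence $c_i$ is accepted iff $i$ is odd.
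\end{proof}

\section*{Proof Details for Section~\ref{sec:modal}}

\begin{proof}[Proof of Theorem~\ref{thm:modup}]
Take the circuit of Proposition~\ref{prop:circuit}, and let $D=\Theta(n)$ bound its depth. For each gate $g$ and each integer $t\in[-2^D,2^D]$, we define a formula $[g=t]$ with the indicated meaning. Formulas $[g\ge t]$ and $[g>t]$ are disjunctions of these.

For an input gate, $[g=t]$ is a literal or a truth constant. For $g=f\pm f'$, it is the disjunction of all $[f=s]\wedge[f'=s']$ with $s\pm s'=t$. For $g=\relu(f)$, it is the disjunction of all $[f=s]$ with $\relu(s)=t$. For $g=\mathsf{top}^S_j(f)$, it is
\[
\langle S\rangle_j[f\ge t]\wedge\neg\langle S\rangle_j[f>t],
\]
with the additional disjunct $\neg\langle S\rangle_j\top$ if $t=0$.

Each of the $D$ levels multiplies the length by $2^{O(D)}$, and each of the $O(n^2)$ gates adds $2^{O(D)}$ to the DAG size. The required formula is $[g\ge0]$ for the output gate $g$.
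\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modlow}]
We write states as $(p,c,z)$, and $\hat p,\hat c,\hat z$ for the maxima over neighbours. All coordinates will be non-negative, so we omit $\relu$ where it has no effect. The first $b$ layers of both networks compute
\[
(p,c,z)\mapsto(p,\;2\hat c+p,\;4z).
\]

\smallskip\noindent\emph{Tapes.}
Let $o\in[2^b,2^{b+1})$ be even, with binary expansion $1o_1\dots o_{b-1}0$. A \emph{tape} for $o$ is a path $t_0,\dots,t_{b-1}$ in which $t_0$ has label $(0,1,0)$ and each other $t_j$ has label $(o_j,0,0)$. Our graphs consist of disjoint tapes and of \emph{main nodes} labelled $(0,0,0)$ or $(0,0,1)$. Every edge leaving a tape joins its last node to a main node.

We claim that a main node adjacent to exactly one tape, a tape for $o$, has $c=o$ after layer $b$. By induction on $j$, a node at distance more than $j$ from the first node of every tape has $c\le2^j-1$ after layer $j$. Main nodes are at distance at least $b$ from these nodes. Suppose that, after layer $j$, node $t_j$ holds the number $1o_1\dots o_j$, which is at least $2^j$. In layer $j+1$ it then supplies the maximum to $t_{j+1}$, or to the main node if $j=b-1$. The claim follows by induction on $j$.

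\smallskip\noindent\emph{Statement 1.}
Network $\mathcal{A}_b$ has two further layers. The first sets $p:=\relu(c-z)$, and the second sets $z:=\relu(\hat c-\hat p)$. The other coordinates are kept. The network accepts iff $z\ge1$.

Let $m=2^{b-1}$. Let $G$ have main nodes $u_1,\dots,u_m$, where $u_i$ has label $(0,0,i\bmod2)$ and is adjacent only to its own tape, a tape for $2^b+2(i-1)$. In $G[K]$ we regard the new nodes as main nodes. After layer $b+1$, coordinate $c$ increases strictly along $u_1,\dots,u_m$. At $u_i$ we have $p=c$ for even $i$, and $p=0$ for odd $i$ because $4^b\ge2^{b+1}$. So the $i$th new node has $\hat c>\hat p$ iff $i$ is odd.

\smallskip\noindent\emph{Statement 2: the network and the graph.}
Network $\mathcal{B}_b$ has $b$ further layers, each computing
\[
(p,c,z)\mapsto(p,\;c,\;\relu(\hat z-c)).
\]
It accepts iff $z\ge\theta$, where $\theta=4^b-3\cdot2^{b-1}b>0$. As $\theta$ has $O(b)$ bits, both networks have size $O(b)$.

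Let $N=2^{b-2}$. An \emph{address} is a word of length at most $b$ over $\{0,\dots,N-1\}$. The \emph{parent} $a^-$ of a non-empty address $a$ is obtained by deleting its last letter $\last(a)$. For the empty address $\varepsilon$ we put $\last(\varepsilon)=0$ and $\varepsilon^-=\bot$, a new symbol whose only child is $\varepsilon$. Siblings are ordered by their last letters. Define
\[
Z(a)=4^b-3\cdot2^{b-1}|a|+2\,\last(a)\ \ge\ \theta.
\]
For $a\ne\varepsilon$, the difference $Z(a^-)-Z(a)$ is even and lies strictly between $2^b$ and $2^{b+1}$.

The graph $H$ has two main nodes $u_a$ and $v_a$ for each address $a$. Node $u_\varepsilon$ has label $(0,0,1)$, and the other main nodes have label $(0,0,0)$. Let
\[
B(a)=\{v_a\}\cup\{u_{a'},v_{a'}: a'\text{ is a smaller sibling of }a\}.
\]
For each $a\ne\varepsilon$, we join $v_a$ to all nodes of $B(a^-)$, and $u_a$ to all nodes of $B(a^-)\cup\{u_{a^-}\}$. We also add one tape for $Z(a^-)-Z(a)$ and join its last node to both $u_a$ and $v_a$.

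Among main nodes with addresses of length $|a|+1$, both $u_a$ and $v_a$ are adjacent to those whose parent address is a larger sibling of $a$. Both are also adjacent to $u_{a'}$ for each child $a'$ of $a$, whereas only $v_a$ is adjacent to $v_{a'}$. Hence:
\begin{enumerate}
\item[(N1)] the only possible neighbour of $u_a$ that is not a neighbour of $v_a$ is $u_{a^-}$, for $a\ne\varepsilon$;
\item[(N2)] the neighbours of $v_a$ that are not neighbours of $u_a$ are the nodes $v_{a'}$, for $a'$ a child of $a$.
\end{enumerate}

\smallskip\noindent\emph{The run of $\mathcal{B}_b$ on $H$.}
Give $u_a$ and $v_a$ height $|a|$, and give node $t_j$ of their tape height $|a|+b-j$. Every edge joins consecutive heights. After layer $b$, only $u_\varepsilon$ has $z\ne0$. So after layer $b+\ell$, all nodes of height greater than $\ell$ have $z=0$.

We show by induction on $|a|$ that, after layer $b+|a|$, we have $z=Z(a)$ at $u_a$ and $z<Z(a)$ at $v_a$. For $\varepsilon$, these values are $4^b$ and $0$. Let $a\ne\varepsilon$. After layer $b+|a|-1$, node $u_{a^-}$ has $z=Z(a^-)$, all nodes of $B(a^-)$ have $z<Z(a^-)$, and the remaining neighbours of $u_a$ and $v_a$ have $z=0$. Both $u_a$ and $v_a$ have $c=Z(a^-)-Z(a)$, and $Z(a)>0$, so the claim follows.

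In particular, if $|a|=b$ and $\last(a)=0$, then $Z(a)=\theta$. For such $a$, the network accepts $u_a$ and rejects $v_a$.

\smallskip\noindent\emph{The lower bound.}
Let $\varphi\in\GMLC$ be equivalent to $\mathcal{B}_b$. Replace each node of $H$ by $K$ non-adjacent twins and each edge by a complete bipartite graph, where $K$ exceeds all indices in $\varphi$. This does not change the states of a max GNN. Twins satisfy the same formulas, so we can still speak of truth at a node of $H$. For $1\le j\le K$, formula $\Diamond_j\psi$ now holds at a node iff $\psi$ holds at one of its neighbours in $H$.

A formula \emph{splits} an address $a$ if its truth values at $u_a$ and $v_a$ differ. Let
\[
T(\psi)=\{a^-:\psi\text{ splits }a\}.
\]
The set $T(\varphi)$ contains all $N^{b-1}=2^{(b-1)(b-2)}$ addresses of length $b-1$. It therefore suffices to show, for each subformula $\psi$ of $\varphi$, that $|T(\psi)|$ is at most the number of occurrences of propositions in $\psi$.

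A proposition can split only $\varepsilon$. Formulas $\exists_j\psi$ and $\Diamond_0\psi$ split nothing. Moreover, $T(\neg\psi)=T(\psi)$ and $T(\psi\wedge\psi')\subseteq T(\psi)\cup T(\psi')$. It remains to show that $|T(\Diamond_j\psi)|\le|T(\psi)|$ for $j\ge1$.

For $\rho\in T(\psi)$, let $\nxt(\rho)$ be the least child $a'$ of $\rho$ such that $\psi$ holds at $u_{a'}$. If there is no such child, let $\nxt(\rho)=\rho^-$, where $\bot^-=\bot$. We show that $T(\Diamond_j\psi)\subseteq\nxt(T(\psi))$. Suppose that $\Diamond_j\psi$ splits $a$.
\begin{itemize}
\item Suppose that it holds at $u_a$ and fails at $v_a$. By (N1), $a\ne\varepsilon$ and $\psi$ holds at $u_{a^-}$. Also, $\psi$ fails throughout $B(a^-)$, since these nodes are neighbours of $v_a$. Thus $\psi$ splits $a^-$, so the parent $\rho$ of $a^-$ is in $T(\psi)$. As $\psi$ fails at $u_{a'}$ for each smaller sibling $a'$ of $a^-$, we have $\nxt(\rho)=a^-$.
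\item Suppose that it holds at $v_a$ and fails at $u_a$. By (N2), $\psi$ holds at $v_{a'}$ for some child $a'$ of $a$. It fails at $u_{a''}$ for every child $a''$ of $a$, since these nodes are neighbours of $u_a$. Thus $\psi$ splits $a'$, so $a\in T(\psi)$, and $\nxt(a)=a^-$.
\end{itemize}
In both cases $a^-\in\nxt(T(\psi))$, as required.
\end{proof}

\section*{Proof Details for Section~\ref{sec:two}}

\begin{proof}[Proof of Theorem~\ref{thm:twoup}]
Take the circuit of Proposition~\ref{prop:circuit}, and let $D=\Theta(n)$ bound its depth. We write a non-input gate as $g=F(f,f')$, where the second argument may be absent. Viewed as an operation on real-valued functions of nodes, each $F$ has two properties. It commutes with multiplication by a positive constant. If its arguments change by at most $1$ at every node, then its value changes by at most $2$ at every node.

\smallskip\noindent\emph{Approximations and digits.}
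Let $\rnd(z)=\lfloor z+\frac12\rfloor$. For each gate $g$ and each $t\in\mathbb{Z}$, we define an integer-valued function $g^t$ on nodes, by induction on the depth of $g$. For $t\le0$, let $g^t=0$. For $t\ge1$, let
\[
g^t=\begin{cases}
\rnd(2^{t-D}g)&\text{if $g$ is an input gate},\\
\rnd\bigl(F(f^{t+2},f'^{\,t+2})/4\bigr)&\text{if }g=F(f,f').
\end{cases}
\]
At every node we have
\begin{equation}\label{eq:err}
|g^t-2^{t-D}g|\le1 .
\end{equation}
For $t\le0$ this follows from $|g|\le2^D$, and for input gates it is clear. Otherwise, the inductive hypothesis and the two properties of $F$ give
\begin{equation}\label{eq:F}
|F(f^{t+2},f'^{\,t+2})-2^{t+2-D}g|\le2 .
\end{equation}
Dividing by $4$ leaves an error of at most $\frac12$, and rounding adds at most $\frac12$.

The \emph{digits} of $g$ are $\delta_g^t=g^t-2g^{t-1}$. They vanish for $t\le0$, and $|\delta^t_g|\le3$ by~\eqref{eq:err}. Each digit of an input gate is a constant or a function of one label bit. For a non-input gate and $t\ge1$, put
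\[
\mu_g^t=F(f^{t+2},f'^{\,t+2})-8g^{t-1}.
\]
Then $\delta_g^t=\rnd(\mu_g^t/4)$, and $|\mu_g^t|\le10$ by~\eqref{eq:err} and~\eqref{eq:F}.

\smallskip\noindent\emph{Truncated differences.}
With a non-input gate $g$ we associate the sequence $\Gamma_g^t(x)=-8g^{t-1}(x)$ and the sequence
\[
\Lambda_g^t=\begin{cases}
f^{t+2}(x)\pm f'^{\,t+2}(x)-8g^{t-1}(x)&\text{if }g=f\pm f',\\
f^{t+2}(x)-8g^{t-1}(x)&\text{if }g=\relu(f),\\
f^{t+2}(y)-8g^{t-1}(x)&\text{if }g=\mathsf{top}^S_j(f).
\end{cases}
\]
In the last case, $\Lambda^t_g$ is a function of a pair of nodes. Let $\Theta$ be either sequence. Then $\Theta^t=0$ for $t\le-2$. The increment $\eta^t=\Theta^t-2\Theta^{t-1}$ is obtained from the expression for $\Theta^t$ by replacing each approximation with the corresponding digit. So $|\eta^t|\le3+3+24=30$.

Write $\overline{z}=\max(-30,\min(z,30))$. We have
\begin{equation}\label{eq:clamp}
\overline{\Theta^t}=\overline{\,2\,\overline{\Theta^{t-1}}+\eta^t\,}.
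\end{equation}
Indeed, both sides equal $30$ if $\Theta^{t-1}\ge30$, and both equal $-30$ if $\Theta^{t-1}\le-30$. Otherwise $\overline{\Theta^{t-1}}=\Theta^{t-1}$.

Truncation is monotone, so it commutes with taking a maximum or a $j$th largest value. As $\mu^t_g=\overline{\mu^t_g}$, we obtain the following for $t\ge1$:
\begin{itemize}
\item if $g=f\pm f'$, then $\mu_g^t=\overline{\Lambda_g^t}$;
\item if $g=\relu(f)$, then $\mu_g^t=\max(\overline{\Lambda_g^t},\overline{\Gamma_g^t})$;
\item if $g=\mathsf{top}_j^S(f)$, then for each integer $s\in[-10,11]$ we have $\mu^t_g(x)\ge s$ iff
\[
\exists_jy\,\bigl(S(x,y)\wedge\overline{\Lambda^t_g}(x,y)\ge s\bigr)\ \vee\ \bigl(\neg\exists_jy\,S(x,y)\wedge\overline{\Gamma_g^t}(x)\ge s\bigr).
\]
\end{itemize}

Let $o$ be the output gate. Its values are integers and $|o^{D+2}-4o|\le1$, so $o\ge0$ iff $\overline{o^{D+2}}\ge-1$. The sequence $\Theta^t=o^t$ also satisfies~\eqref{eq:clamp}, with $\eta^t=\delta_o^t$.

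\smallskip\noindent\emph{The formula.}
Call $\delta_g^t$, $\overline{\Lambda^t_g}$, $\overline{\Gamma^t_g}$ and $\overline{o^t}$, for $t\ge-2$, the \emph{items}. Each item takes at most $61$ values. For each item and each value, we write a formula stating that the item has this value, together with a copy in which $x$ and $y$ are swapped.

Items with $t=-2$, digits with $t\le0$ and digits of input gates have formulas of constant size. For every other item, the formula is given by~\eqref{eq:clamp} or by the three cases above. It contains a constant number of occurrences of formulas for other items and a constant number of further atoms and operators. Since $j\le k\le n$, these atoms and operators have total length $O(\log n)$.

To bound the nesting, let $h(g)$ be the depth of gate $g$. We assign times to items as follows:
\[
\overline{\Lambda^t_g},\ \overline{\Gamma^t_g}:\ \ 2t+6h(g),\qquad
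\delta_g^t:\ \ 2t+6h(g)+1,\qquad
\overline{o^t}:\ \ 2t+6h(o)+2 .
\]
Items $\overline{\Lambda^t_g}$ and $\overline{\Gamma^t_g}$ use their predecessors at $t-1$, the digit $\delta_g^{t-1}$, and digits $\delta_f^{t+2}$ with $h(f)\le h(g)-1$. All of these have time at most $2t+6h(g)-1$. Item $\delta_g^t$ uses only $\overline{\Lambda^t_g}$ and $\overline{\Gamma^t_g}$. Item $\overline{o^t}$ uses only $\overline{o^{t-1}}$ and $\delta_o^t$. So each item uses only items with strictly smaller times.

The formula for $\overline{o^{D+2}}\ge-1$ is equivalent to the GNN, and it involves only times between $-4$ and $8D+6$. Its length is therefore $2^{O(D)}\log n=2^{O(n)}$. It involves $O(D)$ items for each of the $O(n^2)$ gates, so its DAG size is $O(n^3\log n)$, and the DAG can be written down in polynomial time. If $k=1$, every quantifier has index $1$, so the formula is in \FOtwo.
\end{proof}

\end{document}
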